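\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb E}
\def\M{\mathcal M}
\def\bx{\mathbf x}
\def\bw{\mathbf w}
\def\bv{\mathbf v}
\def\bu{\mathbf u}
\def\bz{\mathbf z}
\def\bF{\mathbf F}
\def\bm{\mathbf m}
\def\bW{\mathbf W}

\title{Learning Gaussian Multi-Index Models with the Squared Loss:\\ Neuron Annihilation and the Failure of Overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spherical gradient flow on the mean squared error (MSE) for a network of $n$ neurons with fixed output weights $\pm1$. The target is $f^*(\bx)=\sum_{j=1}^k\sigma(\bv_j^T\bx)$ on $d$-dimensional Gaussian data, the index vectors $\bv_j$ are orthonormal, and $\sigma$ has information exponent $p^*\ge3$. With the correlation loss, order $k\log k$ neurons find all index vectors in time of order $d^{p^*/2-1}$. \c{S}im\c{s}ek, Bendjeddou and Hsu asked whether the MSE loss improves on this width and this time. We show that the answer depends on the parity of $\sigma$. For even $\sigma$ and positive output weights, exactly $k$ neurons suffice. For odd $\sigma$, most neurons cancel each other in pairs before they reach the target. Whatever the width $n\ge k$, up to a small power of $d$, the flow finds only $(C_\rho+o(1))\,k^{\rho}(\log k)^{(1-\rho)/2}$ index vectors, where $\rho=4^{-1/(p^*-2)}$ and $C_\rho$ is explicit. It then stalls at a loss asymptotically no better than that of the zero predictor. For large fixed $k$, time $\Theta(d^{p^*-2})$ is necessary and sufficient to correlate with one more index vector. This is the square of the time in which the correlation loss finds all of them.
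\end{abstract}

\section{Introduction}

At a random initialization in high dimension, each neuron is nearly orthogonal to the directions on which the target depends, and also to the other neurons. The first fact makes the search for the target slow. The second is a common reason for ignoring the interactions between neurons during the search, which replaces the MSE loss by the correlation loss. One might expect that restoring the interactions can only help, since they discourage two neurons from learning the same direction. We show that they can instead slow down learning by a power of the dimension, and that adding neurons does not repair this.

Concretely, let $\bv_1,\dots,\bv_k\in\mathbb R^d$ be orthonormal and consider
\[
f^*(\bx)=\sum_{j=1}^k\sigma(\bv_j^T\bx),\qquad f(\bx)=\sum_{i=1}^n s_i\,\sigma(\bw_i^T\bx),
\]
with fixed signs $s_i\in\{\pm1\}$. The neurons $\bw_i$ start independently and uniformly on the unit sphere and follow
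\begin{equation}\label{eq:flow}
\frac{d}{dt}\bw_i=-(I_d-\bw_i\bw_i^T)\nabla_{\bw_i}L,\qquad L=\frac12\,\E_{\bx\sim\mathcal N(0,I_d)}\bigl[(f(\bx)-f^*(\bx))^2\bigr].
\end{equation}
With all signs positive, this is a soft committee machine \citep{saad} with unit-norm neurons. \citet{simsek} analyzed this network under the correlation loss $C-\E[ff^*]$. They showed that the search takes time $\Theta(d^{p^*/2-1})$ and that each neuron moves to its nearest index vector, so that collecting all index vectors takes order $k\log k$ neurons. In their simulations the two losses behave alike early in training. They suggested that a constant factor of overparameterization suffices under the MSE loss, in line with the experiments of \citet{martinelli}. They left open whether the MSE loss provably improves the width or the time.

Related models have been analyzed with positive results. \citet{ren} proved that online SGD on the MSE loss recovers orthogonal index vectors with order $k\log k$ neurons, for even activations and a $2$-homogeneous network started at a very small scale. \citet{yarotsky} proved that, as the initialization vanishes, gradient flow for a diagonal tensor follows a greedy matching between the components of the model and those of the target, so that $n=k$ suffices. Greedy selection also appears in \citet{ge} and, with orthogonality imposed on the neurons, in \citet{bgp}. In these analyses the neurons that are still searching have a negligible effect on one another. \citet{zhou} treat interacting neurons in the mean-field scaling, for even activations with low-order Hermite components, width at least $d^3$ and a slightly modified flow. \citet{barbier} study committee machines with $k$ proportional to $d$ by methods of statistical physics.

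In the flow \eqref{eq:flow}, the interactions between searching neurons are of leading order. If $\sigma$ is odd, two antipodal neurons of the same sign cancel, and this lowers the loss exactly as much as fitting an index vector does. Moreover, two neurons close in on such a configuration twice as fast as a neuron closes in on an index vector, because both of them move. The first events are decided by the largest initial dot products, and the Gaussian tail turns this factor of two into a power of $k$.

Our contributions are the following:
\begin{itemize}
\item we prove that the flow \eqref{eq:flow} carries out a greedy matching in which neurons are paired with index vectors or with each other, for $n+k$ up to a power of $d$ (Section~\ref{sec:matching});
\item for even activations and positive signs, we deduce global convergence with $n=k$, which removes the need for overparameterization (Section~\ref{sec:even});
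\item for odd activations, we prove that only $k^{\rho+o(1)}$ index vectors are found, uniformly in the width, and we give the exact asymptotics; the upper bound also holds for even activations with balanced signs (Section~\ref{sec:odd});
\item we prove that the resulting plateau lasts for time $\Theta(d^{p^*-2})$ (Section~\ref{sec:time}).
\end{itemize}

\subsection{Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $s\wedge t=\min(s,t)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma$ and may change from line to line. We expand $\sigma=\sum_p\hat\sigma_ph_p$ in the normalized Hermite polynomials. The information exponent $p^*$ is the least $p\ge0$ with $\hat\sigma_p\ne0$ \citep{dudeja,bgj}. For unit vectors $\bz,\bz'$ we have \citep[Chapter~11]{odonnell}
\[
\E[\sigma(\bz^T\bx)\sigma(\bz'^T\bx)]=g(\bz^T\bz'),\qquad g(q)=\sum_{p\ge p^*}\hat\sigma_p^2q^p .
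\]
Throughout, we write
\[
r=p^*-2,\qquad \kappa=p^*\hat\sigma_{p^*}^2,\qquad \rho=4^{-1/r},\qquad N=n+k .
\]

\subsection{Low Dimensional ODE}

\begin{assumption}\label{ass}
The activation $\sigma$ is even or odd, $p^*\ge3$, and $\sum_pp^2\hat\sigma_p^2<\infty$.
\end{assumption}

This assumption is in force everywhere. It covers $\sigma=h_p$ for every $p\ge3$. It implies that $g$ is $C^2$ on $[-1,1]$, is analytic in the interior, has the parity of $p^*$, and satisfies
\[
g'(q)=\kappa q^{r+1}(1+O(q^2)),\qquad g''(q)=\kappa(r+1)q^r(1+O(q^2)),\qquad g'(q)\ge\kappa q^{r+1}\ \text{ on }[0,1].
\]

As in \citet{panigrahy}, we view index vectors and neurons as charged particles. List them as $\bz_1,\dots,\bz_N$, with the index vectors first. An index vector has charge $s_a=-1$ and mobility $\mu_a=0$. A neuron has its output sign as its charge $s_a$, and mobility $\mu_a=1$. Put $q_{ab}=\bz_a^T\bz_b$ and $\mu_{ab}=\mu_a+\mu_b$. For a pair $e=\{a,b\}$ we also write $q_e$ and $\mu_e$. The force of $b$ on $a$ is
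\[
\bF_{b\to a}=-s_as_b\,\psi(\bz_b,\bz_a),\qquad \psi(\bz',\bz)=g'(\bz^T\bz')\bigl(\bz'-(\bz^T\bz')\bz\bigr).
\]

\begin{lemma}\label{lem:ode}
The flow \eqref{eq:flow} is $\dot\bz_a=\mu_a\sum_{b\ne a}\bF_{b\to a}$, and
\begin{equation}\label{eq:ode}
\dot q_{ab}=-\mu_{ab}s_as_b\,g'(q_{ab})(1-q_{ab}^2)+\sum_{l\ne a,b}\bigl(\mu_a\bz_b^T\bF_{l\to a}+\mu_b\bz_a^T\bF_{l\to b}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $f-f^*=\sum_as_a\sigma(\bz_a^T\bx)$, so $L=\frac12\sum_{a,b}s_as_bg(q_{ab})$. Now differentiate.
\end{proof}

For small dot products, \eqref{eq:ode} is approximately $\dot q_{ab}=-\kappa\mu_{ab}s_as_bq_{ab}^{r+1}$. The solution of this equation blows up at time $1/(r\kappa y_{ab}^r)$, where the \emph{score} of the pair is
\begin{equation}\label{eq:score}
y_{ab}=\mu_{ab}^{1/r}\,|q_{ab}(0)|\;\mathbf 1\{s_as_b\,q_{ab}(0)^{p^*}<0\}.
\end{equation}
The \emph{greedy matching} $\M$ is obtained by selecting the pair with the largest score, deleting its two particles, and repeating while a pair with positive score remains. For $e=\{a,b\}\in\M$ let
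\[
D_e(t)=\|\bz_a(t)-\operatorname{sgn}(q_{ab}(0))\,\bz_b(t)\| .
\]
If $D_e=0$, the two particles cancel in $f-f^*$. When one of them is an index vector, it has been recovered (up to sign, which the parity of $\sigma$ makes immaterial). When both are neurons, we say that they have \emph{annihilated}.

The \emph{Gaussian matching} $\widetilde\M$ is defined in the same way, with $q_{ab}(0)$ in \eqref{eq:score} replaced by independent standard Gaussians $x_{ab}$. Its law does not depend on $d$.

\section{Learning Index Vectors}

\subsection{Directional Convergence}\label{sec:matching}

Our first theorem describes the motion of every neuron during the search phase and long after it.

\begin{theorem}[Greedy matching]\label{thm:matching}
There are constants $C_0,C_1$, depending only on $\sigma$, with the following property. Let $\delta\in(0,1)$, $\Lambda=N/\delta$ and $d\ge C_0\Lambda^{16}$. Then the times
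\[
T_0=\frac1{C_1}\Bigl(\frac d{\log\Lambda}\Bigr)^{r/2},\qquad T_1=\frac{C_1d^{r/2}}{\delta^r},\qquad T_2=\frac{d^r}{C_1\Lambda^{r+6}}
\]
satisfy $T_0\le T_1\le T_2$. The initialization can be coupled with $\widetilde\M$ so that, with probability at least $1-\delta$, we have $\M=\widetilde\M$ and:
\begin{enumerate}[label=(\roman*)]
\item every pair $e\notin\M$ has $|q_e(t)|\le C_1\Lambda^3/\sqrt d$ for all $t\le T_2$;
\item every pair $e\in\M$ satisfies the same bound for $t\le T_0$, and has $D_e(t)\le C_1\Lambda^6/d$ for all $t\in[T_1,T_2]$;
\item if $\M$ covers all $N$ particles, then (i) and (ii) hold with $T_2$ replaced by $\infty$, and every $D_e(t)$ tends to zero exponentially fast.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We follow each pair with the approximate equation until one of its particles reaches a small threshold dot product with its partner in $\M$. With high probability, a selected pair has a slightly larger score than the pairs it eliminates. It therefore reaches the threshold while they are still small. It then collapses quickly, almost within the plane that it spans. After the collapse its two charges screen each other, so the pair exerts almost no force on the other particles and its midpoint hardly moves. A single bootstrap argument controls the time integrals of all error terms.
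\end{proof}

The full proof is in Appendices~\ref{app:det} and~\ref{app:prob}.

\begin{remark}
The idea of comparing blow-up times and selecting greedily is due to earlier work \citep{bgp,ren,yarotsky}, where the matching is bipartite. Here the graph also contains the pairs of neurons, whose scores carry an extra factor $2^{1/r}$. An annihilated pair is not anchored to an index vector, and its motion has to be controlled over a time much longer than the search phase.
\end{remark}

\subsection{Exact Parameterization Works for Even Activations}\label{sec:even}

Let $n_+$ and $n_-$ be the numbers of neurons with positive and negative sign.

\begin{corollary}\label{cor:even}
Let $\sigma$ be even and $d\ge C_0\Lambda^{16}$. If $n_+-n_-\ge k$, then with probability at least $1-\delta$ every index vector is, up to sign, within distance $C_1\Lambda^6/d$ of a neuron throughout $[T_1,T_2]$. If $n=n_+=k$, then on the same event there is a permutation $\pi$ such that $\bw_i(t)\to\pm\bv_{\pi(i)}$ and $L(t)\to0$ exponentially fast.
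\end{corollary}

\begin{proof}
For even $p^*$, almost surely a pair has positive score exactly when its charges are opposite. So $\M$ is a maximal matching of the complete bipartite graph with sides of sizes $n_+$ and $n_-+k$, and it covers the smaller side. Apply Theorem~\ref{thm:matching}.
\end{proof}

For even activations and positive signs, the suggestion of \citet{simsek} therefore holds with overparameterization factor one. The time complexity does not improve: for fixed $n$ and $k$, both $T_0$ and $T_1$ are of order $d^{p^*/2-1}$.

\subsection{Overparameterization Fails for Odd Activations}\label{sec:odd}

For odd $\sigma$, any two neurons have a positive score with probability $1/2$, whatever their signs. Let $M$ be the number of index vectors covered by $\widetilde\M$. On the event of Theorem~\ref{thm:matching}, the flow recovers these $M$ index vectors by time $T_1$. The others remain nearly orthogonal to every neuron until time $T_2$.

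\begin{theorem}[Number of index vectors found]\label{thm:count}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\sigma$ is odd, or that $\sigma$ is even and $n_-\ge n_+$. Then for all $n$ and $k$,
\[
\E M\le C\,k^\rho(\log 2k)^{(1-\rho)/2}.
\]
\item If $\sigma$ is odd, then $\Pr[M=0]\ge e^{-Ck}$ for all $n$ and $k$.
\item If $\sigma$ is odd, $k\to\infty$ and $n=n(k)\ge k$ is arbitrary, then in probability
\[
\frac{M}{k^\rho(\log k)^{(1-\rho)/2}}\longrightarrow C_\rho:=\frac{(4\pi)^{(1-\rho)/2}}{\sqrt\rho}\int_0^\infty\frac{e^{-\tau}}{\int_0^\tau u^{\rho-1}e^{-u}\,du}\,d\tau .
\]
\end{enumerate}
\end{theorem}

For $\sigma=h_3$, the number of index vectors found is of order $k^{1/4}(\log k)^{3/8}$. The limit is the same for $n=k$, for $n=k\log k$ and for $n=2^k$. By (ii), even a single index vector is missed with a probability that does not vanish as the width grows.

\begin{proof}[Proof sketch]
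Reveal the scores in decreasing order. Up to factors polynomial in $y$, a pair of a neuron and an index vector has score above $y$ with probability $e^{-y^2/2}$. For a pair of neurons this probability is $e^{-\rho y^2/2}$. The $m$ surviving neurons annihilate at a rate proportional to $m^2$. Hence at most about $e^{\rho y^2/2}$ of them survive to level $y$, however large $n$ is. This is the mechanism by which the coalescent of \citet{kingman} comes down from infinity. A neuron is unlikely to meet an index vector until $ke^{-y^2/2}\approx1$, and by then about $k^\rho$ neurons are left. The constant comes from a fluid limit near this level.
\end{proof}

The full proof is in Appendix~\ref{app:count}.

\begin{corollary}[The plateau]\label{cor:plateau}
Suppose that $\sigma$ is odd, or that $\sigma$ is even and $n_-\ge n_+$. Let $k\to\infty$ and $n+k\le d^{1/17}$. With probability tending to one, the following hold uniformly over $t\le d^{p^*-2}/(N\log d)^{p^*+4}$. All but $k^\rho\log k$ index vectors have dot product $o(1)$ with every neuron, and
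\[
\E[(f-f^*)^2]\ge(1-o(1))\,\E[(f^*)^2].
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:matching} with $\delta=(\log d)^{-1/2}$. By Theorem~\ref{thm:count}(i) and Markov's inequality, $M\le k^\rho\log k$ with probability tending to one. This gives the first claim. In the sum $\sum_{a,b}s_as_bg(q_{ab})$, the four terms within a pair of $\M$ add up to a squared norm. Each missed index vector contributes $g(1)$, and the other diagonal terms are positive. The pairs outside $\M$ contribute $O(N^2\Lambda^9d^{-3/2})=o(1)$. Hence $\E[(f-f^*)^2]\ge(k-M)g(1)-o(1)$, while $\E[(f^*)^2]=kg(1)$.
\end{proof}

\paragraph{Comparison to the Correlation Loss}
Let $\sigma$ be odd, $k\to\infty$ and $3k\log k\le n\le d^{o(1)}$. Under the correlation loss the neurons move independently, and for a single neuron the two losses differ by a constant. We may thus apply Theorem~\ref{thm:matching} to each neuron separately, with $\delta=1/(n\log d)$. By symmetry, a neuron is matched to a given index vector with probability $(1-2^{-k})/k\ge1/(2k)$. The coupon-collector argument of \citet{simsek} then shows that, with probability tending to one, all $k$ index vectors are recovered by time $d^{p^*/2-1+o(1)}$. From the same initialization, the MSE flow has found a vanishing fraction of them at time $d^{p^*-2-o(1)}$.

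\section{Time Complexity}\label{sec:time}

We now show that $p^*-2$ is the true exponent of the plateau. Call an index vector \emph{missed} if $\M$ does not cover it. As in \citet{simsek}, we measure the time needed to reach a dot product that does not vanish as $d$ grows.

\begin{theorem}[Time complexity]\label{thm:time}
Let $\sigma$ be odd and $\delta\in(0,1/2)$. There is $k_0=k_0(\sigma,\delta)$ such that for all $n\ge k\ge k_0$ there are $c,C,d_0>0$, depending on $\sigma,n,k,\delta$, with the following property. For $d\ge d_0$, with probability at least $1-\delta$, at least $(1-\delta)k$ index vectors are missed, and the time
\[
T=\inf\{t:\ |\bw_i(t)^T\bv_j|\ge c\ \text{ for some }i\text{ and some missed }\bv_j\}
\]
satisfies $c\,d^{p^*-2}\le T\le C\,d^{p^*-2}$.
\end{theorem}

\begin{proof}[Proof sketch]
The lower bound follows from Theorem~\ref{thm:matching}. For the upper bound, consider an annihilated pair that has dot product $u$ with a missed index vector. The forces on its two members cancel to leading order, but they pull the members apart by a distance of order $u^{p^*-1}$. The resulting dipole feels the gradient of the force, which is of order $u^{p^*-2}$. So $\dot u$ is of order $u^{2p^*-3}$, and the pair behaves like one neuron with information exponent $2p^*-2$. We make this rigorous with a Lyapunov function that increases along the flow.
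\end{proof}

The full proof is in Appendix~\ref{app:time}.

\section{Discussion}

Small dot products between the neurons are not enough to justify replacing the MSE loss by the correlation loss. When neurons can cancel each other, the two losses have different time exponents and respond differently to width.

\paragraph{Limitations}
\begin{itemize}
\item For odd $\sigma$ we do not determine the limit $t\to\infty$. We prove that time of order $d^{p^*-2}$ is necessary to find a constant fraction of the index vectors, and that the plateau ends on this time scale. Whether the annihilated neurons go on to recover the missed index vectors remains open.
\item The output weights are fixed and have the same magnitude as in the target. Multiplying $f$ by a factor $\alpha$ changes the ratio of the two rates in the approximate equation from $2$ to $2\alpha$. This explains informally why the effect is absent from analyses at small initialization.
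\item Parity ensures that every attracting pair cancels exactly. Activations without parity, correlated index vectors and finite samples are not covered.
\item We have not optimized the exponent in the condition $d\ge C_0\Lambda^{16}$.
\end{itemize}

\appendix

\section{Reduction of the Flow to a Matching}\label{app:det}

This appendix is deterministic. Let $\M$ be a set of disjoint pairs with positive scores. A \emph{group} is a pair of $\M$ or a single particle not covered by $\M$. A \emph{cross pair} is a pair not in $\M$, that is, a pair of particles from different groups.

Replacing a neuron $(\bz_a,s_a)$ by $(-\bz_a,(-1)^{p^*}s_a)$ preserves $f$ and the scores, and maps solutions to solutions. We may therefore assume, here and in Appendix~\ref{app:time}, that
\begin{equation}\label{eq:flip}
q_{ab}(0)>0\quad\text{and}\quad s_as_b=-1\qquad\text{for all }\{a,b\}\in\M .
\end{equation}

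\paragraph{The motion of a matched pair}
Let $e=\{a,b\}\in\M$ and write $\bF_a=\sum_{l\notin e}\bF_{l\to a}$ for the external force on $a$. By \eqref{eq:ode},
\begin{equation}\label{eq:qe}
\dot q_e=\mu_eg'(q_e)(1-q_e^2)+\mu_a\bz_b^T\bF_a+\mu_b\bz_a^T\bF_b .
\end{equation}
We have $D_e^2=2(1-q_e)$, and $|\bz_b^T\bF_a|\le D_e\|\bF_a\|$ because $\bF_a\perp\bz_a$. Hence
\begin{equation}\label{eq:De}
\frac d{dt}D_e^2\le-cD_e^2+2D_e\bigl(\mu_a\|\bF_a\|+\mu_b\|\bF_b\|\bigr)\qquad\text{whenever }q_e\ge1/2 .
\end{equation}
If $a$ and $b$ are both neurons, then $\bm_e=(\bz_a+\bz_b)/2$ and $\bW_e=\bz_a-\bz_b$ satisfy
\begin{equation}\label{eq:mW}
\dot\bm_e=g'(q_e)(1-q_e)\bm_e+\tfrac12(\bF_a+\bF_b),\qquad \dot\bW_e=-g'(q_e)(1+q_e)\bW_e+\bF_a-\bF_b .
\end{equation}

\paragraph{Screening}
For a group $G$ and $l\notin G$, put $\bF_{G\to l}=\sum_{b\in G}\bF_{b\to l}$. Suppose that all cross pairs have $|q|\le\eta$. Let $e=\{a,b\}\in\M$ and $l\notin e$, and let $\bu$ be a unit vector with $|\bu^T\bz_a|,|\bu^T\bz_b|\le\eta$. Then
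\begin{equation}\label{eq:screen}
\|\bF_{l\to a}+\bF_{l\to b}\|\le C\eta^rD_e,\qquad \|\bF_{e\to l}\|\le C\eta^rD_e,\qquad |\bu^T\bF_{e\to l}|\le C\eta^{r+1}D_e .
\end{equation}
Indeed, $|g'(q_{al})-g'(q_{bl})|\le C\eta^rD_e$ and $|g'(q_{bl})|\le C\eta^{r+1}$, and since $s_a=-s_b$,
\begin{align*}
\pm(\bF_{l\to a}+\bF_{l\to b})&=(g'(q_{al})-g'(q_{bl}))(\bz_l-q_{al}\bz_a)+g'(q_{bl})(q_{bl}\bz_b-q_{al}\bz_a),\\
\pm\bF_{e\to l}&=(g'(q_{al})-g'(q_{bl}))(\bz_a-q_{al}\bz_l)+g'(q_{bl})(I_d-\bz_l\bz_l^T)(\bz_a-\bz_b).
\end{align*}

\begin{proposition}\label{prop:det}
There is a constant $A=A(\sigma)$ with the following property. Let $0<\underline y\le\bar y$ and $0<\Delta\le1/N$, and put
\[
\eta=A\bar y\Delta^{-1/r},\qquad \xi=A^2N\eta^2,\qquad T_*=(AN\xi^r)^{-1}.
\]
Assume that
\begin{enumerate}[label=(G\arabic*)]
\item $2|q_e(0)|\le\bar y$ for every pair $e$;
\item $y_e\ge\underline y$ for every $e\in\M$;
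\item every cross pair $e'$ with $y_{e'}>0$ shares a particle with some $e\in\M$ such that $y_{e'}\le(1-\Delta)y_e$;
\item $A\xi\le\Delta\underline y$.
\end{enumerate}
Then the following hold on $[0,T_*]$. Every cross pair has $|q|\le\eta$. Every $e\in\M$ has $|q_e|\le\eta$ for $t\le c\bar y^{-r}$, and $D_e\le CN\eta^{r+1}$ for $t\ge C\underline y^{-r}$. If $\M$ covers all particles and $C\underline y^{-r}\le T_*$, these bounds hold on $[0,\infty)$ and every $D_e$ tends to zero exponentially fast.
\end{proposition}

\begin{proof}
The constants $c,C$ in this proof do not depend on $A$, which is chosen large at the end. Put
\[
h=AN\eta,\qquad \varphi=N\eta^{r+1}.
\]
Since $\Delta\underline y\le\eta/(AN)$, condition (G4) gives $A^4N^2\eta\le1$. Consequently
\begin{equation}\label{eq:par}
h^2\le\eta\le h\le\tfrac12,\qquad \xi\le h,\qquad \varphi\le\frac{h^{r+1}}A,\qquad \varphi\le\varphi h^{-r}\le\frac\eta A,\qquad N\eta^r\varphi\,T_*\le\frac\eta A .
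\end{equation}

For $e\in\M$, let $t_e$ be the first time at which $q_e=h$. For a single particle group $G$, let $t_G=\infty$. Write $t_a$ for the time of the group of $a$, and let $\hat\bz_a(t)=\bz_a(t\wedge t_a)$ be the stopped trajectory. Let $T$ be the largest time in $[0,T_*]$ such that, for all $t\le T$ and all cross pairs $\{a,l\}$,
\begin{gather}
|\bu^T\bu'|\le\eta\quad\text{for }\bu\in\{\bz_a(t),\hat\bz_a(t)\},\ \bu'\in\{\bz_l(t),\hat\bz_l(t)\},\tag{B1}\\
\int_0^{t\wedge t_a\wedge t_l}|q_{al}|^{r+1}\le\eta .\tag{B2}
\end{gather}
Both hold strictly at $t=0$. In Steps 1--5 we work on $[0,T]$ and improve both right-hand sides to $C\eta/A$. By continuity this forces $T=T_*$.

\emph{Step 1: collapse of a matched pair.}
Let $e=\{a,b\}\in\M$ with $t_e\le T$. By (B1), $\|\bF_a\|,\|\bF_b\|\le C\varphi$. By \eqref{eq:qe} and \eqref{eq:par}, $\dot q_e\ge\kappa q_e^{r+1}/2$ whenever $h\le q_e\le1/2$. So $q_e$ reaches $1/2$ within time $Ch^{-r}$ after $t_e$ and does not fall below $1/2$ again. From then on \eqref{eq:De} gives $\frac d{dt}D_e^2\le-cD_e^2+C\varphi^2$. Since $\log(1/\varphi)\le C\eta^{-1/2}\le Ch^{-r}$, there is $\theta=Ch^{-r}$ such that
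\begin{equation}\label{eq:collapsed}
D_e(t)\le C\varphi\qquad\text{for }t_e+\theta\le t\le T .
\end{equation}

Let $\Pi$ project onto the orthogonal complement of $\bz_a(t_e)$ and $\bz_b(t_e)$. We claim that $\|\Pi\bz_a\|,\|\Pi\bz_b\|\le C\eta/A$ on $[t_e,T]$.

If $b$ is an index vector, then $\frac d{dt}\Pi\bz_a=-q_eg'(q_e)\Pi\bz_a+\Pi\bF_a$. So $\|\Pi\bz_a\|\le C\varphi\theta$ until time $t_e+\theta$, and $\|\Pi\bz_a\|\le D_e\le C\varphi$ afterwards. Both bounds are at most $C\eta/A$.

If $a$ and $b$ are neurons, the same argument applies to $\Pi\bW_e$ by \eqref{eq:mW}. Also $\|\bm_e\|\ge1/2$, so the direction $\bm_e/\|\bm_e\|$ moves with speed at most $\|\bF_a+\bF_b\|$. By \eqref{eq:screen} and \eqref{eq:collapsed}, it travels at most $C\varphi\theta+CN\eta^r\varphi T_*\le C\eta/A$. This proves the claim.

The vectors $\bz_a(t_e)$ and $\bz_b(t_e)$ have dot product $h\le1/2$. Hence, for $t\in[t_e,T]$,
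\begin{equation}\label{eq:plane}
\|\bz_a(t)-\lambda_1\hat\bz_a(t)-\lambda_2\hat\bz_b(t)\|\le C\eta/A\qquad\text{for some }|\lambda_1|,|\lambda_2|\le2,
\end{equation}
and likewise for $\bz_b$.

\emph{Step 2: integrated forces.}
Let $G$ be a group, let $a,l\notin G$, and let $\bu(t)$ be $\bz_a(t)$ or $\hat\bz_a(t)$. We claim that
\begin{equation}\label{eq:impulse}
\int_{t_G\wedge T}^T\|\bF_{G\to l}\|\le C\eta/A,\qquad \int_0^{T\wedge t_l}|\bu^T\bF_{G\to l}|\le C\eta^2 .
\end{equation}
By (B1), $|\bu^T\bF_{b\to l}|\le C\eta|q_{bl}|^{r+1}$ for $b\in G$. By (B2), the times before $t_G$ therefore contribute at most $C\eta^2$ to the second integral. The interval $[t_G,t_G+\theta]$ contributes at most $C\eta^{r+1}\theta$ to the first integral and $C\eta^{r+2}\theta$ to the second. By \eqref{eq:screen} and \eqref{eq:collapsed}, later times contribute at most $C\eta^r\varphi T_*$ and $C\eta^{r+1}\varphi T_*$ respectively. Now \eqref{eq:impulse} follows from \eqref{eq:par}.

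\emph{Step 3: the approximate equation.}
Let $e\in\M$. By \eqref{eq:impulse}, the absolute values of the force terms in \eqref{eq:qe} integrate to at most $CN\eta^2\le\xi$ over $[0,T\wedge t_e]$. Since $q_e(0)\ge\underline y/2>\xi$, the dot product $q_e$ stays positive there. Integrating \eqref{eq:qe} gives
\begin{equation}\label{eq:partner}
\int_0^{T\wedge t_e}q_e^{r+1}\le Ch .
\end{equation}

Now let $\{a,l\}$ be any pair that contains a neuron, and put $T_{al}=T\wedge t_a\wedge t_l$. We claim that
\begin{equation}\label{eq:approx}
\dot q_{al}=-\kappa\mu_{al}s_as_l\,q_{al}^{r+1}+E,\qquad \int_0^{T_{al}}|E|\le\xi .
\end{equation}
By \eqref{eq:ode}, the error $E$ has three sources.
\begin{itemize}
\item Replacing $g'(q)(1-q^2)$ by $\kappa q^{r+1}$ costs at most $Ch^2\int|q_{al}|^{r+1}\le Ch^3$, by (B2) or \eqref{eq:partner}.
\item The groups that contain neither $a$ nor $l$ cost at most $CN\eta^2$, by \eqref{eq:impulse}.
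\item Suppose that $\{a,l\}$ is a cross pair and $\{a,b\}\in\M$. On $[0,T_{al}]$ we have $|\bz_l^T\bF_{b\to a}|\le C\eta\,q_{ab}^{r+1}$ and $|\bz_a^T\bF_{b\to l}|\le Ch|q_{bl}|^{r+1}$. These cost at most $Ch\eta$, by \eqref{eq:partner} and (B2). A partner of $l$ is treated symmetrically.
\end{itemize}
The total is at most $Ch\eta=C\xi/A$, which proves \eqref{eq:approx}.

\emph{Step 4: comparison of blow-up times.}
Fix $\chi\in\{\pm1\}$ and let $Y=\mu_{al}^{1/r}\max(\chi q_{al},0)$. Then $Y$ is absolutely continuous, $Y(0)\le\bar y$, and \eqref{eq:approx} gives
\begin{equation}\label{eq:Y}
\Bigl|Y(t)-Y(0)-\varsigma\kappa\int_0^tY^{r+1}\Bigr|\le2\xi\qquad(t\le T_{al}),\qquad \varsigma=-s_as_l\chi^{p^*}.
\end{equation}
If $\varsigma=-1$, then $Y\le\bar y+2\xi\le2\eta/A$.

If $\varsigma=1$, then $Y(0)$ equals $y_{al}$ or $0$. The functions $Z_\pm=Y(0)\pm2\xi+\kappa\int_0^tY^{r+1}$ satisfy $Z_-\le Y\le Z_+$ and $\dot Z_\pm=\kappa Y^{r+1}$. Integrating $\dot Z_+\le\kappa Z_+^{r+1}$ gives
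\begin{equation}\label{eq:upper}
Y(t)^{-r}\ge(Y(0)+2\xi)^{-r}-r\kappa t .
\end{equation}
For a pair $e\in\M$ and $\chi=1$ we have $\varsigma=1$ and $Z_->0$. Integrating $\dot Z_-\ge\kappa Z_-^{r+1}$ gives
\begin{equation}\label{eq:te}
r\kappa\,(T\wedge t_e)\le(y_e-2\xi)^{-r}.
\end{equation}

Now let $\{a,l\}$ be a cross pair and $\varsigma=1$. If $Y(0)=0$, then \eqref{eq:upper} and the definition of $T_*$ give $Y\le4\xi\le\eta/A$. If $Y(0)>0$, let $e\in\M$ be as in (G3). Then $T_{al}\le T\wedge t_e$, and $2\xi\le\Delta y_e/4$ by (G2) and (G4). So \eqref{eq:upper} and \eqref{eq:te} give
\[
Y^{-r}\ge y_e^{-r}\bigl[(1-3\Delta/4)^{-r}-(1-\Delta/4)^{-r}\bigr]\ge\tfrac12\Delta\,\bar y^{-r}.
\]
In every case $Y\le2\eta/A$, and then \eqref{eq:Y} gives $\int_0^{T_{al}}Y^{r+1}\le C\eta/A$. Using both values of $\chi$, we obtain $|q_{al}|\le2\eta/A$ on $[0,T_{al}]$ and the improved form of (B2). For two index vectors these bounds are trivial.

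\emph{Step 5: closing the bootstrap.}
Let $\{a,l\}$ be a cross pair with $t_a\le t_l$. Step 4 bounds $\hat\bz_a^T\hat\bz_l$ until time $t_a$, and this quantity is constant after $t_l$. In between, its derivative is $\mu_l\sum_{b\ne l}\hat\bz_a^T\bF_{b\to l}$. By \eqref{eq:impulse}, the group of $a$ contributes at most $C\eta/A$ to the integral, and the groups that contain neither particle contribute at most $CN\eta^2$. By (B1) and \eqref{eq:partner}, a partner of $l$ contributes at most $Ch\eta$. So $|\hat\bz_a^T\hat\bz_l|\le C\eta/A$ on $[0,T]$ for all cross pairs. Together with \eqref{eq:plane}, this is the improved form of (B1). Hence $T=T_*$.

For $e\in\M$, \eqref{eq:upper} gives $q_e\le4\bar y<\eta$ for $t\le c\bar y^{-r}$. The bound on $D_e$ follows from \eqref{eq:collapsed}, \eqref{eq:te} and $\theta\le C\underline y^{-r}$.

\emph{Step 6: perfect matchings.}
Let $D=\max_eD_e$. At time $T_*$ we have $D\le C\varphi$, and all cross pairs have $|q|\le C\eta/A$. As long as all cross pairs have $|q|\le\eta$ and $D\le1$, \eqref{eq:screen} gives $\|\bF_a\|\le CN\eta^rD$ for all $a$, since every group is a pair. As $N\eta\le1/A$, \eqref{eq:De} yields $D(t)\le C\varphi e^{-c(t-T_*)}$. Every particle has speed at most $CD$, so it travels at most $C\varphi\le C\eta/A$ after time $T_*$. The two conditions therefore hold forever.
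\end{proof}

\section{The Gaussian Matching}

Write $\tilde y_e$ for the scores that define $\widetilde\M$. Call a pair \emph{eligible} if its score is not identically zero. For odd $\sigma$ these are the pairs that contain a neuron, and for even $\sigma$ they are the pairs with opposite charges. Let $\Phi$ be the standard Gaussian distribution function. Put $\Psi=\Phi$ for odd $\sigma$ and $\Psi=2\Phi-1$ for even $\sigma$. For $y\ge0$, the probability that an eligible pair has score at most $y$ is $\Psi(y)$ if it contains an index vector, and $\Psi(\sqrt\rho\,y)$ if it consists of two neurons.

We run the greedy algorithm by lowering a level $y$ from $\infty$ to $0$. A particle is \emph{free} at level $y$ if it is not in a selected pair of score above $y$. An eligible pair is \emph{alive} if both of its particles are free. Prescribing the selected pairs above level $y$ and their scores imposes a separate upper bound on each of the other scores, and for an alive pair this bound is $y$. So, given the past, the scores of the alive pairs are independent and are conditioned only to be at most $y$. In particular the process is Markov. Alive pairs of the two types are selected with cumulative hazards
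\[
\beta=-\log\Psi(y)\qquad\text{and}\qquad\alpha=-\log\Psi(\sqrt\rho\,y).
\]

\begin{lemma}\label{lem:gap}
Let $J(y)$ be the number of alive pairs at level $y$. For all $n$, $k$ and all signs:
\begin{enumerate}[label=(\roman*)]
\item $\E J(1)\le C$;
\item for $y\le1$, all selected pairs have score above $y$ with probability at least $1-Cy$;
\item for $\Delta\le1/2$, the matching $\widetilde\M$ and its scores satisfy (G3) with probability at least $1-CN^2\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every selection destroys at least $\sqrt J$ alive pairs. For odd $\sigma$ and $N'$ free particles, it destroys at least $N'-1$ of at most $\binom{N'}2$ pairs. For even $\sigma$ and $u,v$ free particles of the two charges, it destroys $u+v-1$ of $uv$ pairs. On $[1,2]$ both hazard rates are bounded below, so $\frac d{dy}\E J\ge c\,\E J^{3/2}\ge c(\E J)^{3/2}$. Integration over $[1,2]$ gives $(\E J(1))^{-1/2}\ge c/2$.

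(ii) A selected pair with score at most $y$ is alive at level $1$. Given the past at level $1$, each alive pair has its score in $(0,y]$ with probability at most $Cy$. Now use (i).

(iii) Condition on the past, on the next selected pair, and on its score $y$. The function $y\Psi'(y)/\Psi(y)$ is bounded on $(0,\infty)$. So each other alive pair has score above $(1-\Delta)y$ with probability at most $C\Delta$. There are at most $N/2$ selections, and each selected pair meets at most $2N$ other pairs. Finally, every unselected pair with positive score is alive until a pair that meets it is selected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matching}}\label{app:prob}

For each neuron $l$, write $\bz_l(0)=\boldsymbol\gamma_l/\|\boldsymbol\gamma_l\|$ with independent $\boldsymbol\gamma_l\sim\mathcal N(0,I_d)$. Let $\mathbf o_1,\dots,\mathbf o_N$ be the Gram--Schmidt orthonormalization of $\bz_1(0),\dots,\bz_N(0)$. The variables $x_{al}=\mathbf o_a^T\boldsymbol\gamma_l$, for $a<l$ and $l>k$, are independent standard Gaussians, as one sees by conditioning on the particles before $l$. We use them to define $\widetilde\M$.

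Let $B=C\sqrt{\log\Lambda}$. With probability at least $1-\delta/4$, all $|x_{al}|$ and all $|\|\boldsymbol\gamma_l\|-\sqrt d|$ are at most $B$. For an index vector, $\bz_a=\mathbf o_a$. For a neuron, on this event,
\[
\bz_a(0)=\bigl(1-O(NB^2/d)\bigr)\mathbf o_a+\|\boldsymbol\gamma_a\|^{-1}\sum_{b<a}x_{ba}\mathbf o_b .
\]
The score is a $2$-Lipschitz function of the dot product. Hence every pair $e$ that contains a neuron satisfies
\[
|\sqrt d\,q_e(0)-x_e|\le\omega,\qquad|\sqrt d\,y_e-\tilde y_e|\le\omega,\qquad\text{where }\omega=CNB^2/\sqrt d .
\]

Choose a small constant $c_1$ and put
\[
\Delta=c_1\delta/N^2,\qquad \underline y=c_1\delta/\sqrt d,\qquad \bar y=4B/\sqrt d .
\]
For large $C_0$ we have $\omega\le c_1\delta\Delta$. By Lemma~\ref{lem:gap} and a union bound, each of the following events has probability at least $1-\delta/4$:
\begin{itemize}
\item all $|x_e|$ exceed $\omega$;
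\item all pairs of $\widetilde\M$ have $\tilde y_e\ge2c_1\delta$;
\item the Gaussian scores satisfy (G3) with $3\Delta$ in place of $\Delta$.
\end{itemize}
Work on the intersection of the four events. Then $y_e>0$ if and only if $\tilde y_e>0$, and $\widetilde\M$ satisfies (G1) and (G2) for the true scores. It also satisfies (G3), because for $e'$ and $e$ as in that condition
\[
\sqrt d\,y_{e'}\le(1-2\Delta)\tilde y_e\le(1-\Delta)\sqrt d\,y_e .
\]
By (G3), a pair with the largest true score belongs to $\widetilde\M$, if that score is positive. Deleting it and repeating shows that $\widetilde\M=\M$.

We have $\eta\le CBN^2/(\delta\sqrt d)$. So (G4) holds once $\sqrt d\ge CB^2N^7/\delta^4$, which follows from $d\ge C_0\Lambda^{16}$. Moreover,
\[
\eta\le\frac{C\Lambda^3}{\sqrt d},\qquad N\eta^{r+1}\le\frac{C\Lambda^6}d,\qquad T_*=\frac{c\,\Delta^2d^r}{N^{r+1}B^{2r}}\ge\frac{c\,d^r}{\Lambda^{r+6}} .
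\]
Choose $C_1$ large and then $C_0\ge C_1^4$. Since $8r\ge2r+6$, we get $T_0\le T_1\le T_2\le T_*$. The theorem now follows from Proposition~\ref{prop:det}.\qed

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

We use $\beta$ as time and regard $\alpha$ as a function of $\beta$. For odd $\sigma$ the process ends at $\beta=\log2$. In this case the estimate $1-\Phi(y)\sim e^{-y^2/2}/(\sqrt{2\pi}\,y)$ gives
\begin{equation}\label{eq:alpha}
\alpha(\beta)\sim\rho^{-1/2}\beta^\rho\bigl(4\pi\log(1/\beta)\bigr)^{-(1-\rho)/2}\qquad(\beta\to0).
\end{equation}
For even $\sigma$ there is an additional factor $2^{1-\rho}$. Since $\rho<1$, in both cases
\begin{equation}\label{eq:int}
\int_0^\beta\frac{d\beta'}{\alpha(\beta')}\sim\frac{\beta}{(1-\rho)\alpha(\beta)}\qquad(\beta\to0).
\end{equation}

\emph{Part (i).}
Let $m(\beta)$ count the free neurons that can be matched with an index vector. These are all free neurons if $\sigma$ is odd, and the free neurons of positive sign if $\sigma$ is even. In the odd case, annihilations decrease $m$ at mean rate $2\binom m2$ per unit of $\alpha$. In the even case there are always at least $m$ free neurons of negative sign, because each of them is deleted together with a positive one. So the rate is at least $m^2$. By Jensen's inequality, $\bar m=\E m$ satisfies $d\bar m/d\alpha\le-\bar m(\bar m-1)$ in both cases. Therefore, for every $n$,
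\begin{equation}\label{eq:down}
\E\,m(\beta)\le1+1/\alpha(\beta).
\end{equation}
Index vectors are selected at rate at most $km$, and at most $m(\beta_0)$ of them are selected after time $\beta_0$. With $\beta_0=1/(2k)$, \eqref{eq:int} and \eqref{eq:down} give
\[
\E M\le k\int_0^{\beta_0}\bar m\,d\beta+\bar m(\beta_0)\le C/\alpha(\beta_0),
\]
and \eqref{eq:alpha} finishes the proof.

\emph{Part (ii).}
Run the greedy algorithm on the neurons alone, and let $m_0(\beta)$ be its number of free neurons. It also satisfies \eqref{eq:down}. Let $y_i$ be the level at which neuron $i$ is deleted, with $y_i=0$ if it is never deleted. If, for every $i$, all $k$ scores between neuron $i$ and the index vectors are at most $y_i$, then $M=0$. Given the scores between neurons, this event has probability
\[
\prod_i\Phi(y_i)^k=\exp\Bigl(-k\int_0^{\log2}m_0\,d\beta\Bigr).
\]
By Jensen's inequality, \eqref{eq:down} and \eqref{eq:int}, its expectation is at least $e^{-Ck}$.

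\emph{Part (iii).}
Put $K=1/\alpha(1/k)$, $\tau=k\beta$ and $\alpha_k(\tau)=K\alpha(\tau/k)$. By \eqref{eq:alpha},
\[
K\sim\sqrt\rho\,k^\rho(4\pi\log k)^{(1-\rho)/2},\qquad\alpha_k(\tau)\to\tau^\rho .
\]
The second convergence is locally uniform, by monotonicity. Let $\lambda(\tau)$ be the fraction of index vectors that are free. By (i), $\lambda\to1$ uniformly, in probability. The count $m$ drops by two with intensity $\binom m2\,d\alpha_k/K$, and by one with intensity $m\lambda\,d\tau$.

We show that $\zeta=K/m$ converges to
\[
\zeta_\infty(\tau)=\rho\,e^\tau\int_0^\tau u^{\rho-1}e^{-u}\,du,\qquad\text{which solves}\qquad\zeta_\infty(\tau)=\tau^\rho+\int_0^\tau\zeta_\infty .
\]
Fix $\tau_1$ and stop the process when $\zeta$ exceeds $R=\zeta_\infty(\tau_1)+1$. Until then $m\ge K/R\to\infty$, and
\[
\zeta(\tau)=\frac Kn+\int_0^\tau\frac{m-1}{m-2}\,d\alpha_k+\int_0^\tau\frac{m}{m-1}\,\lambda\zeta\,d\tau'+X(\tau)
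\]
for a martingale $X$. The jumps of $\zeta$ are positive, have size at most $CR^2/K$, and sum to at most $R+1$ for large $k$. By Doob's inequality, $\E\sup X^2\le CR^3/K\to0$. Also $K/n\to0$. Gr\"onwall's inequality shows that $\zeta-\zeta_\infty\to0$ in probability, uniformly up to $\tau_1$ or the stopping time. Hence, with probability tending to one, the process is not stopped before $\tau_1$.

Fix $0<\tau_0<\tau_1$ and split $M$ according to the time of selection.
\begin{itemize}
\item The number of index vectors selected during $[\tau_0,\tau_1]$ differs from $K\int_{\tau_0}^{\tau_1}\lambda/\zeta$ by a martingale increment of variance at most $\E M=O(K)$. Divided by $K$, it converges in probability to $\int_{\tau_0}^{\tau_1}d\tau/\zeta_\infty$.
\item By \eqref{eq:down} and \eqref{eq:int}, the expected number selected before $\tau_0$ is at most $(\tau_0^{1-\rho}/(1-\rho)+o(1))K$.
\item The number selected after $\tau_1$ is at most $K/\zeta(\tau_1)$.
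\end{itemize}
Letting $\tau_0\to0$ and $\tau_1\to\infty$ gives $M/K\to\int_0^\infty d\tau/\zeta_\infty$ in probability. This is the claim.\qed

\section{Time Complexity}\label{app:time}

We prove Theorem~\ref{thm:time}. By Theorem~\ref{thm:count}(i), $\Pr[M>\delta k]\to0$ as $k\to\infty$, uniformly in $n$. If $M\le k/2$ and some neuron is not covered by $\widetilde\M$, then $J(1)\ge k/2$. By Lemma~\ref{lem:gap}(i), this has probability at most $C/k$. So for $k\ge k_0$, with probability at least $1-\delta/3$, we have $M\le\delta k$ and every neuron is covered.

From now on, constants may depend on $\sigma,n,k,\delta$ but not on $d$, and $\varepsilon=d^{-1/2}$ is small. With probability at least $1-\delta/3$,
\begin{equation}\label{eq:anti}
|\bv_j^T(\bw_i(0)\pm\bw_{i'}(0))|\ge c\,\varepsilon\qquad\text{for all }j\text{ and all }i\ne i',
\end{equation}
because each of these finitely many dot products, divided by $\varepsilon$, converges in law to $\mathcal N(0,2)$. We work on these two events and on the event of Theorem~\ref{thm:matching} with $\delta/3$ in place of $\delta$. Part (i) of that theorem gives the lower bound on $T$, for any fixed threshold and large $d$. It remains to prove the upper bound.

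Adopt the convention \eqref{eq:flip}. Call a pair $e=\{a,b\}\in\M$ of two neurons a \emph{dipole}, and label it so that $s_a=1$ and $s_b=-1$. Dipoles exist, since all $n>M$ neurons are covered. The uncovered particles are exactly the missed index vectors, and below $j$ ranges over these.

\paragraph{Step 1: a dipole keeps a dot product of order $\varepsilon$}
Fix a dipole $e=\{a,b\}$ and a missed $\bv_j$. Let $X=q_{aj}+q_{bj}$ and $\tilde g(q)=g'(q)(1-q^2)$. On $[0,T_1]$ all cross pairs have $|q|\le C\varepsilon$, so \eqref{eq:mW} gives
\[
\dot X=g'(q_e)(1-q_e)X+\tilde g(q_{aj})-\tilde g(q_{bj})+O(\varepsilon^{r+2}).
\]
Because $\sigma$ is odd, $g'$ is even and nonnegative. Thus the coefficient of $X$ is nonnegative, and
\[
|\tilde g(q_{aj})-\tilde g(q_{bj})|=|\tilde g(q_{aj})-\tilde g(-q_{bj})|\le C\varepsilon^r|X| .
\]
Hence $\frac d{dt}|X|\ge-C\varepsilon^r|X|-C\varepsilon^{r+2}$ almost everywhere. Since $T_1\le C\varepsilon^{-r}$, \eqref{eq:anti} gives $|X(T_1)|\ge c\,\varepsilon$.

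\paragraph{Step 2: equations on the plateau}
For a dipole $e$ put $u_{ej}=\bv_j^T\bm_e$ and $W_{ej}=\bv_j^T\bW_e$. Define
\[
U^2=\sum_{e\text{ dipole}}\ \sum_ju_{ej}^2,\qquad D^2=\sum_{e\in\M}D_e^2,\qquad R=U^{r+1}+D .
\]
At time $T_1$ we have $c\,\varepsilon\le U\le C\varepsilon$ and $D\le C\varepsilon^2$. Let $\eta_0$ be a small constant, chosen in Step 3. Let $T'$ be the first time after $T_1$ at which $D$, or $|q|$ for some cross pair, reaches $\eta_0$. The following estimates hold on $[T_1,T']$, where $U\le C\eta_0$. Their constants do not depend on $\eta_0$.

Every neuron has dot product at most $U+D$ in absolute value with every missed index vector. For a neuron matched to an index vector, this follows from orthogonality. By \eqref{eq:screen}, each other pair of $\M$ exerts a force of norm at most $C\eta_0D$. So the external force on any neuron has norm at most $C(U^{r+1}+\eta_0D)$. For small $\eta_0$, \eqref{eq:De} gives
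\begin{equation}\label{eq:E1}
\frac d{dt}D^2\le-cD^2+CU^{2r+2}.
\end{equation}

For a dipole $e=\{a,b\}$, the missed index vectors exert the forces $\sum_j\psi(\bv_j,\bz_a)$ on $a$ and $-\sum_j\psi(\bv_j,\bz_b)$ on $b$. Also $q_{aj}=u_{ej}+W_{ej}/2$ and $q_{bj}=u_{ej}-W_{ej}/2$. So both $\bv_j^T\bF_a$ and $-\bv_j^T\bF_b$ equal $\kappa u_{ej}^{r+1}+O(\eta_0R)$. By \eqref{eq:mW},
\begin{equation}\label{eq:E2}
\dot W_{ej}=-2g'(1)W_{ej}+2\kappa u_{ej}^{r+1}+O(\eta_0R).
\end{equation}

Next consider $\bF_a+\bF_b$. Another pair $\{l,l'\}\in\M$ contributes the mixed second difference
\[
\pm\bigl[\psi(\bz_l,\bz_a)-\psi(\bz_{l'},\bz_a)-\psi(\bz_l,\bz_b)+\psi(\bz_{l'},\bz_b)\bigr].
\]
On the product of the segments $[\bz_l,\bz_{l'}]$ and $[\bz_a,\bz_b]$, the dot product is at most $\eta_0$ in absolute value. So $\psi$ has bounded second derivatives there, and this contribution is $O(D^2)$. A missed index vector contributes
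\[
\bigl(g'(q_{aj})-g'(q_{bj})\bigr)\bv_j+O\bigl((U+D)^{r+1}D\bigr)=\kappa(r+1)u_{ej}^rW_{ej}\bv_j+O(R^2).
\]
Since $1-q_e\le D^2$, \eqref{eq:mW} yields
\begin{equation}\label{eq:E3}
\dot\bm_e=\frac{\kappa(r+1)}2\sum_ju_{ej}^rW_{ej}\bv_j+O(R^2),
\end{equation}
where the error is measured in Euclidean norm.

\paragraph{Step 3: an increasing function}
We use an instability argument of Chetaev type. For a small constant $\lambda>0$ let
\[
H=U^2+\frac{\kappa(r+1)}{2g'(1)}\,P-\lambda D^2,\qquad P=\sum_{e,j}u_{ej}^{r+1}W_{ej}.
\]
By \eqref{eq:E3} and \eqref{eq:E2},
\[
\frac d{dt}U^2=\kappa(r+1)P+O(\eta_0R^2),\qquad \dot P=-2g'(1)P+2\kappa\sum_{e,j}u_{ej}^{2r+2}+O(\eta_0R^2).
\]
The terms in $P$ cancel in $\dot H$. With \eqref{eq:E1} we get
\[
\dot H\ge(c-C\lambda)U^{2r+2}+c\lambda D^2-C\eta_0R^2 .
\]
Moreover $|P|\le CU^{r+1}D$, so $H\le U^2+CU^{2r+2}/\lambda$. Fix $\lambda$ small, and then $\eta_0$ small. On $[T_1,T']$ we obtain
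\begin{equation}\label{eq:H}
\dot H\ge cR^2,\qquad H\le2U^2 .
\end{equation}
At time $T_1$ we have $H\ge c\,\varepsilon^2$. So $H$ stays positive and $\dot H\ge cH^{r+1}$. Since $H$ is bounded,
\[
T'\le T_1+C\varepsilon^{-2r}\le Cd^{\,r}.
\]

\paragraph{Step 4: the flow leaves toward a missed index vector}
From $H>0$ we get $\lambda D^2\le U^2+CU^{r+1}D$, and hence $D\le CU$. By \eqref{eq:E3} and \eqref{eq:H},
\[
\|\dot\bm_e\|\le C(U^rD+R^2)\le CR^2/U\le C\dot H/\sqrt H .
\]
So each midpoint travels at most $C\sqrt{H(T')}\le CU(T')$ during $[T_1,T']$. Every neuron is within distance $D$ of the midpoint of its dipole, or of the index vector to which it is matched. Therefore $\|\bz_a(T')-\bz_a(T_1)\|\le CU(T')+C\varepsilon^2$ for every particle. By the definition of $T'$,
\[
\eta_0\le C\varepsilon+CU(T').
\]
For large $d$ this gives $U(T')\ge c$. So at time $T'\le Cd^{p^*-2}$, some neuron has dot product at least a positive constant, in absolute value, with a missed index vector. This proves the upper bound.\qed

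\end{document}
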